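# Block-Orthogonal Component Analysis: When Jacobian Orthogonality Alone Identifies a Nonlinear Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to disentangle latent variables is to require that they move the observation in orthogonal directions. Existing guarantees combine this requirement with statistical independence, a prescribed latent support, or further restrictions on the decoder. We determine when orthogonality suffices by itself, for scalar latents and for multidimensional blocks such as object slots. For a generic model with high-dimensional observations, every sufficiently smooth block-orthogonal decoder recovers the true blocks, however dependent they are. There are exactly three exceptions, namely the block sizes $(1,n)$, $(2,2)$ and $(1,1,1)$. We also show that smoothness is essential: every smooth representation, however entangled, is a uniform limit of exactly orthogonal $C^1$ representations. For seventeen or more blocks of equal size, $C^2$ decoders already identify a generic model, so the required number of derivatives is exactly two.

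## 1 Introduction

Many representation learning tasks are described by the nonlinear mixture

$$x=f(s),\qquad s=(s_1,\dots,s_K),\quad s_i\in\mathbb R^{d_i},\quad x\in\mathbb R^m. \tag{1}$$

Here $f$ is an unknown embedding and $d=\sum_i d_i$ is the latent dimension. A block $s_i$ may be a scalar factor, the attributes of one object, or the content or style of an image. The goal is to recover each block up to an invertible transformation.

Without restrictions this is impossible, even for independent latents [1]. One remedy is side information [2]. Another is to constrain how the blocks act on $x$, through disjoint supports, sparse Jacobians or vanishing cross-derivatives [3, 4, 5]. Constraints of the second kind are attractive because they allow dependent latents.

Orthogonality is a geometric constraint of this kind. It lets every block affect every feature and permits nonlinear interactions between blocks. It underlies independent mechanism analysis (IMA) [6], regularizers for generative models [7, 8], and recent work on content and style [9]. Its identifiability theory, however, has relied on additional assumptions.

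**Open Question.** Does Jacobian orthogonality alone identify the latent blocks? If so, for which block sizes and which classes of decoders?

**Contributions.** We answer the question for generic models.

1. Unless the block sizes are $(1,n)$, $(2,2)$ or $(1,1,1)$, orthogonality generically identifies the blocks, their number and their dimensions (Theorem 3.2). This includes four or more scalar latents.
2. In each exceptional case, generic identifiability fails (Theorem 3.4).
3. No model is identifiable among $C^1$ decoders (Theorem 3.5). With at least seventeen equal blocks, an explicit and generic curvature condition gives identifiability among $C^2$ decoders (Theorem 3.6).

**Notation.** See Appendix A.

## 2 Background

**Orthogonality with Independent Latents.** IMA [6] assumes independent scalar latents and orthogonal Jacobian columns. Buchholz et al. [10] prove identifiability for conformal maps, and rigidity of general orthogonal maps under deformations that are fixed near the boundary. For $m>d$, Ghosh et al. [11] exclude two families of spurious solutions when $f$ is conformal.

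**Orthogonality with Dependent Latents.** Leemann et al. [12] use orthogonality to resolve a remaining linear ambiguity. The closest work is that of Simon et al. [13], who state identifiability for scalar latents and analytic decoders. They require the latent supports to be cubes up to coordinatewise reparametrization. They also impose a condition on the derivatives of the relative frame between any two admissible decoders. Our results restrict neither the learned support nor the relation between the learned and true decoders.

**Other Mechanistic Criteria.** Matthes et al. [5] unify distribution-free results for latent blocks. Orthogonality appears in their taxonomy, while their identifiability theorems concern supports, sparsity and cross-derivatives.

## 3 Proposed Approach: Block-Orthogonal Component Analysis

### 3.1 Orthogonal Influence

Let $Q=[0,1]^d$. We call $\mathbf d=(d_1,\dots,d_K)$ the *pattern* of the model. Every pattern has at least two blocks.

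> **Assumption 3.1 (Block Orthogonality).** The map $f:Q\to\mathbb R^m$ is a smooth embedding with $(\partial f/\partial s_i)^\top(\partial f/\partial s_j)=0$ for all $i\ne j$.

Equivalently, the *Gram field* $G_f=J_f^\top J_f$ is block diagonal. Let $\mathcal G_{\mathbf d}$ be the space of smooth, positive definite, block-diagonal matrix fields on $Q$, with the $C^\infty$ topology.

**Candidates.** Suppose the latents range over an open box $U\subset Q$. A decoder $\hat f$ and encoder $\hat g$ that reconstruct the data satisfy $\hat f\circ h=f$, where $h=\hat g\circ f$. If both are $C^q$ with $q\ge1$, then $h$ is a $C^q$ diffeomorphism onto its image.

Split $h=(h_1,\dots,h_L)$ according to a pattern $\hat{\mathbf d}$, which may differ from $\mathbf d$. The chain rule gives $G_{\hat f}^{-1}\circ h=J_hG_f^{-1}J_h^\top$. Hence $\hat f$ is block-orthogonal exactly when

$$J_{h_a}\,G_f^{-1}\,J_{h_b}^\top=0\qquad(a\ne b). \tag{2}$$

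We call such an $h$ a *$C^q$ candidate*. The model is *$C^q$-identifiable* if, on every open box $U\subset Q$, every $C^q$ candidate with pattern $\mathbf d$ has the form $h_a(s)=\rho_a(s_{\pi(a)})$ for a permutation $\pi$ and invertible maps $\rho_a$. This property depends only on $G_f$.

**Exceptional Patterns.** System (2) has $\sum_{a<b}\hat d_a\hat d_b$ equations in $d$ unknown functions. Up to ordering, it has at most $d$ equations precisely for

$$(1,n),\qquad(2,2),\qquad(1,1,1).$$

We call these patterns *exceptional*.

**Discussion.** Counting equations does not prove identifiability. The field $G_f$ is special, because (2) already has the solution $h=\mathrm{id}$. We must exclude all other solutions while perturbing only the diagonal blocks of $G_f$. A candidate that agrees with the truth in most directions is affected by few of these perturbations.

### 3.2 Learning Criterion

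We use the block form of the IMA contrast [6, 8]. With $\hat J_a$ the $a$th column block of $\hat J=J_{\hat f}(\hat g(x))$, the criterion is

$$\max_{\hat f,\hat g}\ \mathbb E\Big[\log\det(\hat J^\top\hat J)-\sum_a\log\det(\hat J_a^\top\hat J_a)\Big]\quad\text{s.t.}\quad \hat f(\hat g(x))=x\ \text{ on } f(U). \tag{3}$$

By Fischer's determinant inequality, the integrand is at most zero, with equality exactly at block-orthogonal Jacobians. The true model attains zero. So for $\hat{\mathbf d}=\mathbf d$ and any latent distribution with full support in $U$, the $C^q$ maximizers of (3) yield $C^q$ candidates.

**Identifiability Result.**

> **Theorem 3.2 (Generic Identifiability).** Let $d\ge4$ and $\kappa=d^2+1$. For every pattern $\mathbf d$ there is an open dense set $\mathcal U\subset\mathcal G_{\mathbf d}$ with the following property. If $G_f\in\mathcal U$, then every $C^\kappa$ candidate with a non-exceptional pattern, on any open box, satisfies
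> $$h_a(s)=\rho_a\big((s_i)_{i\in I_a}\big),\qquad a\in[L],$$
> where $I_1,\dots,I_L$ partition $[K]$ and each $\rho_a$ is a diffeomorphism onto its image. In particular, if $\mathbf d$ is not exceptional, then $f$ is $C^\kappa$-identifiable.

Such a candidate can merge true blocks but cannot split them. For non-exceptional $\mathbf d$, maximizing the number of blocks over these candidates therefore recovers $K$ and the block dimensions.

The proof, in Appendix B, has three steps. First, at any misaligned candidate, we find $d+1$ independent linearized equations. Second, we count Taylor coefficients to show that misalignment is a condition of codimension greater than $d$. Third, we join the pointwise alignments by continuity, as in [2, 14].

**From Gram Fields to Decoders.** A map is *free* if its first and second partial derivatives, $d(d+3)/2$ vectors in total, are linearly independent at every point.

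> **Corollary 3.3.** Among maps satisfying Assumption 3.1, those with $G_f\in\mathcal U$ form a $C^\infty$-open set whose closure contains all the free ones. Every map satisfying Assumption 3.1 lies in this closure once it is regarded as a map into $\mathbb R^{m+2d^2}$.

Some extra dimensions are necessary. When $m=d$, every rotation of the observed coordinates is a candidate.

**The Exceptions Are Necessary.**

> **Theorem 3.4.** Let $\mathbf d$ be exceptional, and let $G_f$ be real analytic near an interior point $s^0$. Every $G_f(s^0)$-orthogonal splitting of $\mathbb R^d$ with pattern $\mathbf d$ is the tangent splitting of an analytic candidate near $s^0$. Hence the Gram fields that are not $C^\infty$-identifiable are dense in $\mathcal G_{\mathbf d}$.

### 3.3 The Role of Smoothness

With only one derivative, orthogonality excludes no representation, up to an arbitrarily small error.

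> **Theorem 3.5 (Failure in $C^1$).** Let $d\ge2$ and $\varepsilon>0$. For any smooth embeddings $f:Q\to\mathbb R^m$ and $\psi:Q\to\mathbb R^d$, there is a $C^1$ embedding $h:Q\to\mathbb R^d$ with $\sup_Q|h-\psi|<\varepsilon$ such that the Jacobian columns of $f\circ h^{-1}$ are pairwise orthogonal everywhere.

This $h$ is a candidate for every pattern. Taking $\psi$ to be an invertible matrix with no zero entries shows that no model is $C^1$-identifiable.

With two derivatives, the curvature of the data manifold constrains the candidate. Let $R$ be the Riemann tensor of $G_f$. Call a $G_f(s)$-orthogonal splitting *compatible* if $R_s(X,Y,Z,W)=0$ whenever the four vectors belong to four different summands.

> **Theorem 3.6 (Identifiability in $C^2$).** Let $\mathbf d=(r,\dots,r)$ have $K$ blocks. Suppose that at every point, the coordinate splitting is the only compatible splitting with this pattern, up to ordering. Then $f$ is $C^2$-identifiable. For $K\ge17$ and every $r\ge1$, this hypothesis holds on an open dense subset of $\mathcal G_{\mathbf d}$.

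## 4 Related Works

**Orthogonal Coordinates.** Every smooth three-dimensional metric has local orthogonal coordinates [15], and every analytic four-dimensional metric has local $2+2$ block-diagonal coordinates [16]. Theorem 3.4 rests on these phenomena. We include a proof because we need to prescribe the splitting. Curvature obstructions to orthogonal coordinates are classical; see [17, 18]. These works concern existence, whereas Theorems 3.2 and 3.6 concern uniqueness when one such coordinate system is given.

**Convex Integration.** Theorem 3.5 adapts the corrugations of Nash and Kuiper [19, 20] and Gromov's use of loops with a prescribed mean [21]. Here the data manifold stays fixed and the oscillations take place inside it. This is possible because the diagonal entries of the Gram field are unconstrained.

## 5 Conclusion

Jacobian orthogonality generically identifies latent blocks without distributional assumptions, except for three patterns. The conclusion depends on the smoothness of the learned decoder and always fails in $C^1$.

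**Limitations and Future Works.** Generic results need not apply to special models, such as those with product metrics. Density among decoders is proved for free maps or after adding coordinates. The counterexamples for exceptional patterns live on small boxes. The bound $\kappa=d^2+1$ is probably far from optimal, and the Hölder threshold between Theorems 3.5 and 3.6 remains open. We do not address noise, finite samples or optimization.

---

## Appendix A: Preliminaries

### A.1 Notation

We write $[n]=\{1,\dots,n\}$. Smooth on $Q$ means $C^\infty$ on a neighborhood of $Q$. A *$q$-jet* is a Taylor polynomial of degree $q$, and $u^{(n)}$ is the homogeneous part of degree $n$. Homogeneous polynomials of degree $n$ in $d$ variables form a space of dimension $p_n=\binom{n+d-1}{d-1}$.

Let $\mathbb R^d=A_1\oplus\dots\oplus A_K$ be the coordinate splitting, with projections $\Pi_i$. Let $\mathcal D$ be the space of symmetric matrices that are block diagonal for this splitting. For any vector $w$,

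$$\mathcal Dw=\bigoplus_{i:\ \Pi_iw\ne0}A_i. \tag{4}$$

### A.2 Standard Tools

**(F1)** Projections and closures of semialgebraic sets are semialgebraic and have no larger dimension. If a semialgebraic map has image of dimension at most $e$ and fibers of dimension at most $e'$, its domain has dimension at most $e+e'$. A semialgebraic set is a finite union of smooth submanifolds of at most its dimension [23].

**(F2)** If $\Delta\neq0$ is a homogeneous polynomial of degree $\delta$, then $\Delta(\partial)$ maps homogeneous polynomials of degree $n+\delta$ onto those of degree $n$. Indeed, its adjoint for the inner product $u(\partial)v(0)$ is multiplication by $\Delta$, which is injective.

**(F3)** If $f$ is smooth and free on $Q$, and metrics $G_n$ converge to $G_f$ in $C^\infty(Q)$, then for large $n$ there are smooth maps $f_n$ with $G_{f_n}=G_n$ and $f_n\to f$ in $C^\infty(Q)$. This is Nash's implicit function theorem; see [22] and [21, §2.3].

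We also use an elementary case of Thom's transversality argument.

**Lemma A.1.** *Let $N$ be the dimension of the space of $\mathcal D$-valued $q$-jets, and let $\mathcal B$ be a semialgebraic subset of dimension at most $N-d-1$. The fields in $\mathcal G_{\mathbf d}$ whose $q$-jets avoid $\overline{\mathcal B}$ at every point of $Q$ form an open dense set.*

*Proof.* Openness follows from compactness of $Q$. For density, fix a field $W$ and let $P$ range over the $\mathcal D$-valued polynomials of degree at most $q$. The map from $P$ to the jet of $W+P$ at $s$ is an affine bijection that depends smoothly on $s$. So the $P$ for which some jet lies in $\overline{\mathcal B}$ form a smooth image of $Q\times\overline{\mathcal B}$. This product has dimension at most $N-1$, so its image is null. Almost every small $P$ therefore works. ∎

## Appendix B: Proof of Theorem 3.2

Let $\mathbb R^d=B_1\oplus\dots\oplus B_L$ be an orthogonal splitting with projections $P_a$, and write $v_a=P_av$. Put

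$$\mathcal Z=\{(a,i):B_a\perp A_i\}.$$

Call the splitting *aligned* if each $A_i$ lies in one $B_a$. For $\xi\in\mathbb R^d$, define a linear map on $\mathcal D\times\mathbb R^d$ by

$$\sigma_\xi(S,v)=\Big(\big(P_a(S+v\xi^\top+\xi v^\top)P_b\big)_{a<b},\ \big(P_av\xi^\top\Pi_i\big)_{(a,i)\in\mathcal Z}\Big).$$

**Lemma B.1.** *If the splitting is not aligned and its pattern is not exceptional, then $\operatorname{rank}\sigma_\xi\ge d+1$ for some $\xi$.*

*Proof.* Some $S\in\mathcal D$ has a nonzero *cross block* $P_bSP_c$ with $b\ne c$. Otherwise every $B_a$ would be invariant under $\mathcal D$, and (4) would give alignment. Fix such an $S$.

*Case 1: $\mathcal Z$ contains a pair $(a,i)$.* Consider the dense set of $\xi$ whose projections on all the $A_j$ and $B_b$ are nonzero. If $\sigma_\xi(0,v)=0$, the second group of entries gives $v_a=0$. Then $\xi_av_b^\top=0$ for all $b\neq a$, so $v=0$. Thus $\sigma_\xi(0,\cdot)$ has rank $d$.

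Suppose $\sigma_\xi$ has rank $d$ for all these $\xi$. Then for each of them there is a $v$ with $\sigma_\xi(S,0)=\sigma_\xi(0,v)$. This means $v_a=0$ and, for distinct $b,c\ne a$,

$$P_aSP_b=\xi_av_b^\top,\qquad P_bSP_c=v_b\xi_c^\top+\xi_bv_c^\top.$$

If $\dim B_a\ge2$, two nonparallel choices of $\xi_a$ force $P_aSP_b=0$ for all $b\neq a$. Then $v=0$ and all cross blocks of $S$ vanish, a contradiction.

If $\dim B_a=1$, then $L\ge3$, since the pattern is not $(1,n)$. Regard $\xi_a$ as a scalar. The first identity gives $v_b=m_b/\xi_a$ with $m_b$ independent of $\xi$. The second becomes

$$\xi_a\,P_bSP_c=m_b\xi_c^\top+\xi_bm_c^\top.$$

This linear identity holds on a dense set, hence for all $\xi$. So $P_bSP_c=0$ and $m_b=m_c=0$. Again all cross blocks vanish, a contradiction.

In the remaining cases $\mathcal Z=\emptyset$. When all $\xi_a\ne0$, the equation $\sigma_\xi(0,v)=0$ says that $v_a=t_a\xi_a$ with $t_a+t_b=0$ for $a\neq b$. Hence $\sigma_\xi(0,\cdot)$ has rank $d$ if $L\ge3$, and rank $d-1$ if $L=2$.

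*Case 2: $\mathcal Z=\emptyset$ and some block has dimension at least two.* Choose such a block $B_a$. If $L\ge3$, then $\dim B_a^\perp\ge2$. If $L=2$, non-exceptionality lets us choose it with $\dim B_a^\perp\ge3$.

Since $\mathcal Z=\emptyset$, some $w\in B_a$ has $\Pi_iw\ne0$ for every $i$. By (4), $\mathcal Dw=\mathbb R^d$. Choose $\xi\perp w$ with all $\xi_b\ne0$. For $u\in B_a^\perp\cap\xi^\perp$ and $S'\in\mathcal D$,

$$w^\top(S'+v\xi^\top+\xi v^\top)u=w^\top S'u.$$

The left side is a linear functional of $\sigma_\xi(S',v)$. As $u$ runs through a basis, we obtain $\dim B_a^\perp-1$ functionals that vanish on the image of $\sigma_\xi(0,\cdot)$ and are independent on the image of $\sigma_\xi$. The rank is therefore at least $d+1$ for both $L=2$ and $L\geq3$.

*Case 3: $\mathcal Z=\emptyset$ and all blocks are lines.* Then $d\ge4$. Use an orthonormal basis along these lines, ordered so that $S_{12}\ne0$. The functional

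$$M\mapsto\xi_3\xi_4M_{12}+\xi_1\xi_2M_{34}-\xi_2\xi_4M_{13}-\xi_1\xi_3M_{24}$$

vanishes on every $v\xi^\top+\xi v^\top$. At $M=S$ it is a nonzero polynomial in $\xi$. So the rank exceeds $d$ for generic $\xi$. ∎

Write $W=G_f^{-1}$. At a point where (2) holds, the row spaces $B_a$ of $J_{h_a}W^{1/2}$ form an orthogonal splitting. Since $W^{1/2}$ is block diagonal, $(a,i)\in\mathcal Z$ exactly when $\partial h_a/\partial s_i=0$. We call $h$ aligned at the point if this splitting is aligned. Equivalently, for each $i$, exactly one block $\partial h_a/\partial s_i$ is nonzero.

Call a $(\kappa-1)$-jet of $W$, with $W^{(0)}$ positive definite, *bad* if there are a non-exceptional pattern and a $\kappa$-jet of $h$ with the following properties:

- Equation (2) holds through degree $\kappa-1$.
- The linear part of $h$ is invertible and not aligned.
- For every zero block $(a,i)$ of the linear part, $\partial h_a/\partial s_i$ vanishes through degree $\kappa-1$.

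**Lemma B.2.** *The bad jets form a semialgebraic set of codimension at least $d+1$.*

*Proof.* Fix the pattern and the set $\mathcal Z$ of zero blocks. There are finitely many choices. Discard the constant term of $h$. Let $\mathcal R_n$ consist of the pairs of an $(n-1)$-jet of $W$ and an $n$-jet of $h$ that satisfy the three conditions through degree $n-1$. These sets are semialgebraic, and $\dim\mathcal R_1\le\dim\mathcal D+dp_1$.

For $n\ge2$, a fiber of $\mathcal R_n\to\mathcal R_{n-1}$ is defined by affine equations in $(W^{(n-1)},h^{(n)})$. To compute their linear part, let $z$ be the displacement from the base point, write $W_0=W^{(0)}$, and substitute

$$y=W_0^{-1/2}z,\qquad T=J_h(0)W_0^{1/2},\qquad h^{(n)}=TY(y),\qquad W^{(n-1)}=W_0^{1/2}S(y)W_0^{1/2}.$$

The row block $T_a$ is injective on $B_a$ and zero on $B_a^\perp$. Up to invertible linear changes, the linear part is therefore

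$$(S,Y)\mapsto\Big(\big(P_a(S+J_Y+J_Y^\top)P_b\big)_{a<b},\ \big(P_aJ_Y\Pi_i\big)_{(a,i)\in\mathcal Z}\Big). \tag{5}$$

This is $\sigma_\xi$ with $\xi$ replaced by $\partial_y$.

By Lemma B.1, the matrix of $\sigma_\xi$ has a square submatrix $\Sigma(\xi)$ of size $d+1$ whose determinant $\Delta(\xi)$ is a nonzero polynomial. Its $S$-columns have degree zero and its $v$-columns have degree one. Thus $\Delta$ is homogeneous, say of degree $\delta$.

Let $t$ be any vector of $d+1$ homogeneous polynomials of degree $n-1$. By (F2), $t=\Delta(\partial)u$ for some $u$ of degree $n-1+\delta$. The vector $(\operatorname{adj}\Sigma)(\partial)u$ has $S$-entries of degree $n-1$ and $Y$-entries of degree $n$, and $\Sigma(\partial)$ maps it to $t$. So (5) has rank at least $(d+1)p_{n-1}$, and each fiber has dimension at most

$$p_{n-1}\dim\mathcal D+dp_n-(d+1)p_{n-1}.$$

Let $N=\binom{\kappa-1+d}{d}\dim\mathcal D$ be the dimension of the jet space of $W$. Summing with (F1) and using $\kappa=d^2+1$ gives

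$$\dim\mathcal R_\kappa\le N+1+d\binom{\kappa+d}{d}-(d+1)\binom{\kappa-1+d}{d}=N+1-\frac{1}{d^2+1}\binom{d^2+d}{d}.$$

For $d\ge4$ we have $\binom{d^2+d}{d}\ge(d+1)^d\ge(d+2)(d^2+1)$. Hence $\dim\mathcal R_\kappa\le N-d-1$. The bad jets are the union of the projections of these finitely many sets. ∎

*Proof of Theorem 3.2.* Inversion is a homeomorphism of $\mathcal G_{\mathbf d}$. Lemmas A.1 and B.2 therefore give an open dense set $\mathcal U$ of fields whose inverses have no bad jet on $Q$.

Let $G_f\in\mathcal U$, and let $h$ be a candidate as in the theorem. The set where $h$ is not aligned is open. Suppose it is nonempty, and choose a point in it that maximizes the number of nonzero blocks $\partial h_a/\partial s_i$. These blocks stay nonzero nearby. By maximality, all other blocks vanish throughout a neighborhood. The jet of $W$ at this point is then bad, a contradiction.

So $h$ is aligned everywhere. For each $i$, the open sets $\{\partial h_a/\partial s_i\ne0\}$, $a\in[L]$, are disjoint and cover the connected box $U$. One of them equals $U$, and we assign $i$ to the corresponding $I_a$. Then $h_a$ depends only on $(s_i)_{i\in I_a}$. Since $h$ is a diffeomorphism onto its image, so is each factor $\rho_a$. ∎

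*Proof of Corollary 3.3.* Openness follows from continuity of $f\mapsto G_f$. If $f$ is free, approximate $G_f$ from $\mathcal U$ and apply (F3). The resulting maps are block-orthogonal, and they are embeddings once they are close enough to $f$.

For general $f$, let $\Omega$ consist of the $d^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. Put

$$f^+(s)=(\cos\omega^\top s,\ \sin\omega^\top s)_{\omega\in\Omega}.$$

Its Gram field is $(2d-1)I$. Suppose $\sum c_i\partial_if^++\sum C_{ij}\partial_i\partial_jf^+=0$ at a point, with $C$ symmetric. Then $c^\top\omega=\omega^\top C\omega=0$ for all $\omega\in\Omega$, so $c=0$ and $C=0$. Thus $(f,\epsilon f^+)$ is free and block-orthogonal for $\epsilon>0$, and it tends to $(f,0)$ as $\epsilon\to0$. ∎

## Appendix C: Proof of Theorem 3.4

We construct $\varphi=h^{-1}$ near the origin, with $\varphi(0)=s^0$ and $\varphi^*G_f$ block diagonal. Inner products and covariant derivatives refer to $G_f$.

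**Pattern $(1,n)$.** Choose a linear function $\ell$ whose gradient at $s^0$ spans the prescribed line. Flow its level hyperplane along $\nabla\ell/|\nabla\ell|^2$. This flow maps level sets to level sets and is normal to them, so it gives the required coordinates.

**Pattern $(1,1,1)$.** Let $e_1,e_2,e_3$ be an orthonormal frame along the prescribed lines. Prescribe $\varphi=s^0+\sum z_ie_i$ on the plane $t:=z_1+z_2+z_3=0$. At the first jet of this affine map, the derivative of the three expressions $\langle\partial_i\varphi,\partial_j\varphi\rangle$ with respect to $\varphi_t$ is $v\mapsto(v_i+v_j)_{i<j}$. This map is invertible. We can therefore solve the equations for $\varphi_t$ and apply the Cauchy–Kovalevskaya theorem.

**Pattern $(2,2)$.** We follow the classical Janet–Burstin scheme for isometric embeddings. Use normal coordinates at $s^0$ with orthonormal frame $e_1,\dots,e_4$, chosen so that the prescribed planes are $\operatorname{span}(e_4+e_3,e_1)$ and $\operatorname{span}(e_4-e_3,e_2)$. In variables $(t,z,x,y)$, put

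$$X_1=\partial_t+\partial_z,\qquad X_2=\partial_x,\qquad Y_1=\partial_t-\partial_z,\qquad Y_2=\partial_y.$$

These are the coordinate fields of a linear coordinate system. We need $E_{ab}:=\langle X_a\varphi,Y_b\varphi\rangle=0$ for $a,b\in\{1,2\}$. Define

$$\mathcal Q=X_2Y_2E_{11}-X_2Y_1E_{12}-X_1Y_2E_{21}+X_1Y_1E_{22}.$$

On expanding, the third derivatives cancel up to curvature terms, which involve only first derivatives of $\varphi$:

$$\mathcal Q=2\langle\nabla_{Y_2}X_1\varphi,\nabla_{X_2}Y_1\varphi\rangle-2\langle\nabla_{X_1}Y_1\varphi,\nabla_x\varphi_y\rangle+\text{curvature terms}.$$

Consider the second-order system

$$\partial_tE_{11}=\partial_tE_{12}=\partial_tE_{21}=\mathcal Q=0. \tag{6}$$

It determines the inner products of $\varphi_{tt}$ with $\varphi_t,\varphi_y,\varphi_x,\nabla_x\varphi_y$. So it has Cauchy–Kovalevskaya form wherever these four vectors are independent.

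To construct $\varphi$ on $t=0$, solve the analytic Cauchy problem

$$\varphi_x=u-\frac{\langle u,\varphi_y\rangle}{|\varphi_y|^2}\varphi_y,\qquad u=e_1+ye_3,\qquad \varphi|_{x=0}=ye_2+ze_3.$$

Then $E_{22}=0$ on $t=0$. At the origin, $(\varphi_x,\varphi_y,\varphi_z)=(e_1,e_2,e_3)$, $\varphi_{xy}=e_3$ and $\varphi_{xz}=\varphi_{yz}=0$.

Next determine $T=\varphi_t|_{t=0}$ from

$$|T|^2=|\varphi_z|^2,\qquad \langle T,\varphi_y\rangle=-\langle\varphi_z,\varphi_y\rangle,\qquad \langle T,\varphi_x\rangle=\langle\varphi_z,\varphi_x\rangle,$$

$$2\langle T,\nabla_x\varphi_y\rangle=\partial_y\langle\varphi_z,\varphi_x\rangle-\partial_x\langle\varphi_z,\varphi_y\rangle.$$

At the origin, $T=e_4$ is a nondegenerate solution, so the implicit function theorem gives an analytic $T$. The first three equations give $E_{11}=E_{12}=E_{21}=0$ on $t=0$. With the fourth, they also give

$$\partial_tE_{22}=\partial_x\langle T,\varphi_y\rangle+\partial_y\langle T,\varphi_x\rangle-2\langle T,\nabla_x\varphi_y\rangle=0.$$

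Solve (6) with these data. Then $E_{11},E_{12},E_{21}$ vanish identically, and $\mathcal Q=0$ becomes $(\partial_t^2-\partial_z^2)E_{22}=0$. Its Cauchy data are zero, so $E_{22}=0$.

In each case, prescribing a splitting other than the coordinate splitting gives a spurious candidate. Finally, polynomial fields are dense in $\mathcal G_{\mathbf d}$. ∎

## Appendix D: Proof of Theorem 3.5

Assume $\varepsilon<1$. Extend the Gram field of $f\circ\psi^{-1}$ from $\psi(Q)$ to a smooth metric $g$ on $\mathbb R^d$. Let $\mathbb B$ be a closed ball containing the $2$-neighborhood of $\psi(Q)$. For $\varphi:\mathbb B\to\mathbb R^d$, write

$$E_{ij}(\varphi)=\langle\partial_i\varphi,\partial_j\varphi\rangle_{g(\varphi)}.$$

The following lemma changes one off-diagonal entry while nearly preserving the others.

**Lemma D.1.** *Let $\varphi$ be smooth, with $|\varphi-\mathrm{id}|<1$ and $J_\varphi$ taking values in a compact set $\mathcal K\subset GL^+(d)$. Fix $i\ne j$, a sign $\sigma$, and a smooth function $0<c\le\bar c$. There are smooth maps $\varphi_\lambda$ such that, uniformly as $\lambda\to\infty$,*

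$$\varphi_\lambda\to\varphi,\qquad E_{ij}(\varphi_\lambda)\to E_{ij}(\varphi)+\sigma c,$$

*and every other off-diagonal entry tends to its value for $\varphi$. They can be chosen to satisfy either of the following for large $\lambda$:*

*(a) $J_{\varphi_\lambda}$ takes values in a compact subset of $GL^+(d)$ that depends only on $\mathcal K$, $\bar c$ and $g$.*

*(b) $|J_{\varphi_\lambda}-J_\varphi|\le C\sqrt{\bar c}$, provided $\bar c\le c_0$. Here $C,c_0>0$ depend only on $\mathcal K$ and $g$.*

*Proof.* All lengths and projections use $g(\varphi(z))$. Put

$$p=\tfrac12(\partial_i\varphi+\sigma\partial_j\varphi),\qquad q=\tfrac12(\partial_i\varphi-\sigma\partial_j\varphi),$$

so that $\sigma E_{ij}=|p|^2-|q|^2$. Let $\mathcal N$ be the plane orthogonal to the other $d-2$ columns of $J_\varphi$. The projections $\bar p,\bar q$ of $p,q$ form a basis of $\mathcal N$. Choose the orthonormal basis $e_1,e_2$ of $\mathcal N$ with $e_1=\bar q/|\bar q|$ and $\beta:=\langle\bar p,e_2\rangle>0$. Let $\varrho=(|\bar p|^2+c)^{1/2}$. Compactness gives bounds $\beta\ge\beta_0>0$ and $\varrho\le\varrho_0$, where $\beta_0$ does not depend on $\bar c$.

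*Choosing an arc.* On the circle of radius $\varrho$ in $\mathcal N$, we choose an arc with positive $e_2$-component whose convex hull contains $\bar p$ in its interior.

For (a), take the angles $[\theta_1,\pi-\theta_1]$, where $\theta_1$ is acute and $\sin\theta_1=\beta_0/(2\varrho_0)$.

For (b), put $\chi=|\bar p|/\varrho<1$ and take the arc centered on the direction of $\bar p$ with half-angle $\arccos\chi^2$. Its hull contains $\bar p$ in the interior because $\chi^2<\chi$. Every point $u$ of this arc satisfies

$$|u-\bar p|^2\le\varrho^2(1+\chi^2-2\chi^3)\le2\varrho^2(1-\chi^2)=2c.$$

Its $e_2$-component is therefore positive when $2\bar c<\beta_0^2$.

*Choosing a loop.* Let $\gamma(z,\tau)$, $\tau\in\mathbb R/\mathbb Z$, traverse the arc back and forth, smoothly in both variables. The function

$$\mu\mapsto\log\int_0^1 e^{\langle\mu,\gamma(z,\tau)-\bar p\rangle}\,d\tau,\qquad\mu\in\mathcal N,$$

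has positive definite Hessian. It is coercive because $\bar p$ is interior to the hull. Its unique minimizer $\mu(z)$ is thus smooth in $z$, and under the density proportional to $e^{\langle\mu(z),\gamma\rangle}$ the mean of $\gamma$ is $\bar p$. Reparametrize $\gamma$ by the distribution function $t$ of this density. Then $v(z,t)=\gamma-\bar p$ is smooth, $1$-periodic in $t$, and has mean zero.

*Oscillating.* Set

$$\varphi_\lambda(z)=\varphi(z)+\frac1\lambda\int_0^{\lambda(z_i+\sigma z_j)}v(z,t)\,dt.$$

The primitive of $v$ is periodic, so $\varphi_\lambda=\varphi+O(1/\lambda)$. Up to $O(1/\lambda)$, columns $i$ and $j$ of the Jacobian change by $v$ and $\sigma v$, and the others are unchanged. Thus $p$ becomes $p+v$ while $q$ is unchanged.

Since $v\in\mathcal N$, we have $|p+v|^2=|p|^2+c$, and all inner products with the other columns are preserved. This proves the stated limits.

Up to $O(1/\lambda)$, the determinant is multiplied by $\langle\gamma,e_2\rangle/\beta$. For the first arc this factor is at least $\sin\theta_1$, and $|v|\le2\varrho_0$, which gives (a). For the second arc, $|v|\le\sqrt{2c}$ gives (b). ∎

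*Proof of Theorem 3.5.* Suppose all off-diagonal entries satisfy $|E_{ij}|<\delta$. A *stage* treats each pair $i<j$ in turn with two applications of Lemma D.1. The first uses $\sigma=1$ and $c=\delta-E_{ij}$. The second uses $\sigma=-1$ and $c=\delta$. Taking each successive $\lambda$ large enough keeps the untreated entries below $\delta$ in absolute value. It also makes the final off-diagonal entries and the total displacement as small as we wish. Throughout, $c\le2\delta$.

Start from the identity and run one stage with option (a). The resulting Jacobian lies in a compact set $\mathcal K_*\subset GL^+(d)$ that does not depend on the requested accuracy. Fix a compact neighborhood $\mathcal K\subset GL^+(d)$ of $\mathcal K_*$. Only then choose the accuracy $\delta_1$ of this first stage.

For $n\ge1$, run a stage with option (b) that reduces the error bound from $\delta_n$ to $\delta_{n+1}=\delta_n/4$. This changes the Jacobian by at most $Cd^2\sqrt{2\delta_n}$. If $\delta_1$ is small enough, then $2\delta_1\le c_0$ and the sum of these changes keeps every intermediate Jacobian in $\mathcal K$. The iteration therefore continues indefinitely.

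Choose the displacements to sum to less than $\varepsilon$. The maps converge in $C^1$ to a map $\varphi$ with

$$|\varphi-\mathrm{id}|<\varepsilon,\qquad \det J_\varphi>0,\qquad E_{ij}(\varphi)=0\quad(i\ne j).$$

At any point of $\mathbb B$ farther than $\varepsilon$ from the boundary, $\varphi$ has degree one, by the straight homotopy to the identity. Every preimage contributes $+1$, so there is exactly one. Hence $\varphi$ has a $C^1$ inverse near $\psi(Q)$.

Put $h=\varphi^{-1}\circ\psi$. Then $|h-\psi|<\varepsilon$, and the Gram field of $f\circ h^{-1}=f\circ\psi^{-1}\circ\varphi$ is the diagonal field $\varphi^*g$. ∎

## Appendix E: Proof of Theorem 3.6

We use the coordinate formula

$$R_{ijkl}=\tfrac12\big(\partial_j\partial_kG_{il}+\partial_i\partial_lG_{jk}-\partial_i\partial_kG_{jl}-\partial_j\partial_lG_{ik}\big)+\sum_{p,q}G^{pq}\big(\Gamma_{jk,p}\Gamma_{il,q}-\Gamma_{jl,p}\Gamma_{ik,q}\big), \tag{7}$$

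where $\Gamma_{jk,p}=\frac12(\partial_jG_{kp}+\partial_kG_{jp}-\partial_pG_{jk})$.

**Candidates Give Compatible Splittings.** Let $h$ be a $C^2$ candidate and let $\varphi=h^{-1}$. Approximate $\varphi$ locally in $C^2$ by smooth maps $\varphi_n$. Then $\varphi_n^*G_f\to\hat G:=\varphi^*G_f$ in $C^1$, and $\varphi_n^*R\to\varphi^*R$ uniformly. So (7) holds for $\hat G$ in the sense of distributions, with left side $\varphi^*R$.

Take $i,j,k,l$ in four different blocks. The second-derivative terms vanish because $\hat G$ is block diagonal. Moreover, $\Gamma_{jk,p}$ vanishes unless $p$ is in the block of $j$ or of $k$, and likewise for the other symbols. Since $\hat G^{-1}$ is block diagonal, the quadratic terms vanish too.

The tangent splitting of the candidate is thus compatible. By hypothesis it is the coordinate splitting. The continuity argument in the proof of Theorem 3.2 now gives identifiability.

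**Genericity.** By Lemma A.1, it suffices to show that the $2$-jets of $G$ admitting another compatible splitting have codimension greater than $d$. Fix a $1$-jet and a non-coordinate orthogonal splitting $B_1,\dots,B_K$. After a blockwise linear change, $G^{(0)}=I$. Such splittings form a semialgebraic set of dimension $r^2\binom K2$.

Compatibility is an affine condition on $G^{(2)}$. We bound the rank of its linear part from below. Let $\nu$ be the rank of the map $D\mapsto(P_aDP_b)_{a<b}$ on $\mathcal D$. Some $B_a$ contains a vector $w$ with nonzero projections on two true blocks. By (4), $\dim\mathcal Dw\ge2r$, so $\nu\ge\dim(I-P_a)\mathcal Dw\ge r$.

Add $\frac12(z^\top Hz)D$ to $G$, where $D\in\mathcal D$ and $H$ is symmetric. Whenever $HX=HZ=0$, formula (7) shows that $R(X,Y,Z,W)$ changes by

$$-\tfrac12\,(X^\top DZ)(Y^\top HW). \tag{8}$$

*Suppose $\nu\ge2$.* Choose pairs $(X,Z)$ and $(X',Z')$, each taken from two different summands, such that $D\mapsto X^\top DZ$ and $D\mapsto X'^\top DZ'$ are independent. Let $D,D'\in\mathcal D$ be dual to these functionals.

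At least $K-4$ summands contain none of the four vectors. Let $H,H'$ be arbitrary symmetric matrices supported on the cross blocks between these summands, and perturb by $(D,H)$ and $(D',H')$ together. By (8), the changes in the compatibility equations determine both $H$ and $H'$. The rank is thus at least $2r^2\binom{K-4}2$. By (F1), the corresponding $2$-jets have codimension at least

$$r^2\Big[(K-4)(K-5)-\binom K2\Big]>r^2K\ge d\qquad(K\ge17).$$

*Suppose $\nu=1$.* Then $r=1$. Join two coordinate indices when some line $B_a$ has nonzero components in both. A diagonal matrix has no cross blocks exactly when it is constant on the connected components of this graph. So the graph has $d-1$ components, and the splitting is a rotation within one coordinate plane. These splittings form a set of dimension one.

Using a single pair $(X,Z)$ in (8) gives rank at least $\binom{K-2}2$. The codimension is therefore at least $\binom{K-2}2-1>K=d$. ∎
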